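# Minimax Estimation of the Optimal Value in Offline Maximum Entropy Reinforcement Learning: Infinitely Many Elbows and a Critical Temperature

Claude

*Autonomous unpublished manuscript*

## Abstract

The optimal value in maximum entropy reinforcement learning is the largest regularized return that any policy can achieve. We determine how accurately it can be estimated from $n$ offline transitions. The mean reward, the transition density and the sampling density are unknown and $\beta$-Hölder, and the temperature $\alpha$ may depend on $n$.

Let $d$ be the state-action dimension and $\kappa_c=\beta/(2\beta+d)$. For $\alpha=n^{-\kappa}$ and every $\kappa\ge0$ other than $\kappa_c$, we find the minimax risk up to constant factors. If $\kappa>\kappa_c$, it is $(\log n/n)^{\kappa_c}$, and plugging in an estimate of $Q^*$ is optimal. If $\kappa<\kappa_c$, it is $n^{-\rho(\kappa)}$ for an explicit exponent $\rho$. For a uniform initial state, $\rho$ is piecewise linear with infinitely many elbows, and the exponent jumps at $\kappa_c$: a polylogarithmic change of temperature changes the risk by a power of $n$. At a fixed temperature, root-$n$ estimation is possible exactly when $\beta\ge d/4$.

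The estimator corrects a rough environment model by estimating, scale by scale, a tree expansion of the soft Bellman equation. The lower bounds hold with known dynamics, so learning the transition law costs nothing in the rate.

**KEY WORDS**: Maximum entropy RL, Optimal value estimation, Minimax rate, Higher-order bias correction.

## 1 Introduction

Reinforcement learning (RL) seeks policies with high long-run reward in a Markov decision process (Sutton and Barto, 2018). In offline RL the learner has only a record of past transitions. One basic use of this record is to estimate the optimal value, which shows how much could be gained over the policy in use.

Maximum entropy RL adds an entropy bonus whose weight is a temperature $\alpha$ (Ziebart et al., 2008; Haarnoja et al., 2018; Geist et al., 2019). The maximum over actions then becomes the logarithm of an integral. An integral averages noise and a maximum does not, so the temperature should affect statistical difficulty. Small temperatures matter most, because they keep the objective close to the unregularized one.

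Cheng et al. (2026) study this problem with Hölder conditional densities on continuous state and action spaces. They learn the environment with conditional flows and then minimize a soft Bellman residual. Their residual risk is $\widetilde{\mathcal O}(n^{-2\beta/(2\beta+d)})$, provided that the score error of the flows is a prescribed negative power of $n$. The constant contains $\exp(4Q_{\max}/\alpha)$, where $Q_{\max}$ bounds the values. This leaves three questions. Can the soft value be estimated faster than $Q^*$? Does the slow rate for learning a transition density limit its accuracy? How do the answers depend on $\alpha$?

We answer these questions with matching upper and lower bounds. At a fixed temperature, the optimal value has the single elbow known for smooth integral functionals. As the temperature falls, terms of ever higher order in the Bellman equation become the hardest to estimate. Their order diverges as $\alpha$ approaches $n^{-\beta/(2\beta+d)}$. Slightly below that temperature, the whole advantage over the plug-in estimator is lost.

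### 1.1 Contributions

- We determine the minimax risk, without logarithmic gaps, for every smoothness, every dimension and every polynomial temperature except the critical one (Theorem 4.3). The result covers the value at a single state and the value under a uniform initial state. In the second case we prove that there are infinitely many elbows and a jump, and we locate the jump within a polylogarithmic window.
- We construct a bias correction of arbitrary order for the soft Bellman fixed point with unknown rewards, dynamics and sampling density. It attains the rate that is optimal when the last two are known. At a fixed temperature it is asymptotically normal for $\beta>d/4$ (Corollary 4.1).

### 1.2 Related Work

**Offline and maximum entropy RL.** Chen and Qi (2022) obtain the regression rates of Stone (1982) for the $Q$-function of a fixed policy. Chen et al. (2026) estimate the unregularized $Q^*$ with diffusion models. Guarantees for regularized $Q$-learning and policy learning are given by Uehara et al. (2023), van der Laan and Kallus (2025), Hao et al. (2026) and Liu (2026).

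For the value of a fixed policy, Kallus and Uehara (2022) develop efficient first-order corrections, and Shi et al. (2021) iterate such corrections. Chen et al. (2023) use softmax smoothing for inference on optimal treatment regimes, and Lu et al. (2026) study inference for the optimal value in RL. Holzmüller and Bach (2023) study temperature-dependent rates for log-partition functions from noiseless evaluations. We know of no earlier minimax rate for the problem considered here, even without dynamics.

**Nonlinear functionals.** The rate $n^{-1/2}+n^{-4\beta/(4\beta+d)}$ for smooth integral functionals goes back to Bickel and Ritov (1988), Birgé and Massart (1995), and Kerkyacharian and Picard (1996). Lepski et al. (1999) found the rate $n^{-\beta/(2\beta+1-1/k)}$ for univariate $L_k$ norms with even $k$. Our bandwidths $h_k$ generalize theirs.

We borrow three ideas from this literature:

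- estimating Taylor terms on independent subsamples (see Koltchinskii and Li, 2023);
- retaining only some combinations of resolutions (Kerkyacharian and Picard, 1996; Robins et al., 2008);
- proving lower bounds by moment matching (Lepski et al., 1999; Cai and Low, 2011).

The main new tool is Lemma B.3. It bounds every term in the expansion of the Bellman equation, uniformly in the temperature, without requiring the estimated transition operators to be small in norm.

## 2 Preliminaries

### 2.1 Entropy-Regularized Markov Decision Processes

Let $\mathcal S=[0,1]^{d_s}$ and $\mathcal A=[0,1]^{d_a}$ with $d_s,d_a\ge1$. Put $\mathcal X=\mathcal S\times\mathcal A$ and $d=d_s+d_a$. A pair $x=(s,a)$ produces a reward in $[0,1]$ with mean $r(x)$ and a next state with density $p(\cdot\mid x)$. Fix $\gamma\in[0,1)$ and let $\alpha\in(0,1]$. For bounded $Q$, define

$$
V_Q(s)=\alpha\log\int_{\mathcal A}e^{Q(s,a)/\alpha}da,\qquad \pi_Q(a\mid s)=e^{(Q(s,a)-V_Q(s))/\alpha},
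$$

$$
\mathcal TQ(x)=r(x)+\gamma\int_{\mathcal S}V_Q(s')\,p(s'\mid x)\,ds'.
$$

Since $\|V_Q-V_{Q'}\|_\infty\le\|Q-Q'\|_\infty$, the operator $\mathcal T$ is a $\gamma$-contraction. Its fixed point $Q^*$ takes values in $[0,(1-\gamma)^{-1}]$. Write $V^*=V_{Q^*}$ and $\pi^*=\pi_{Q^*}$. The optimal value is

$$
J^*=\int V^*\,dP_1 .
$$

The initial law $P_1$ is known and uniform on $[0,1]^{d_0}\times\{s_0\}$, where $0\le d_0\le d_s$ and $s_0\in[0,1]^{d_s-d_0}$. Thus $d_0=0$ gives $J^*=V^*(s_0)$, and $d_0=d_s$ gives a uniform initial state.

The data are $n$ independent copies of $(X,R,S')$. Here $X$ has density $\mu$, and $(R,S')$ is produced by $X$.

### 2.2 Hölder Classes and Dyadic Projections

**Definition 2.1 (Hölder class).** Let $\ell$ be the largest integer strictly below $\beta>0$. A function on a unit cube belongs to $\mathcal H^\beta(\Sigma)$ if its partial derivatives of orders $0,\dots,\ell$ are bounded by $\Sigma$, and those of order $\ell$ are $(\beta-\ell)$-Hölder with constant $\Sigma$.

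Partition $[0,1]^D$ into dyadic cubes of side $2^{-j}$. Let $\Pi_j$ be the orthogonal projection onto piecewise polynomials of degree at most $\ell$. Its kernel is symmetric. Scaling and Taylor's theorem give, for $f\in\mathcal H^\beta(\Sigma)$,

$$
|\Pi_j(y,z)|\le C2^{jD}\mathbf 1\{\|y-z\|_\infty\le2^{-j}\},\qquad \|f-\Pi_jf\|_\infty\le C\Sigma\,2^{-j\beta}.\tag{2.1}
$$

### 2.3 Notations

The constants $c,C$, and those hidden in $\lesssim$ and $\asymp$, depend only on $(\beta,d_s,d_a,\gamma,\Sigma)$. Subscripts show any further dependence. We always take $n$ sufficiently large. Put

$$
\kappa_c=\frac{\beta}{2\beta+d},\qquad \varepsilon_n=\Big(\frac{\log n}{n}\Big)^{\kappa_c},\qquad \bar\beta=\beta\wedge1,\qquad w=\alpha^{1/\bar\beta},
$$

$$
N(h)=h^{-d_0}\max\{1,w/h\}^{d_a},\qquad 0<h\le1 .
$$

The length $w$ is the smallest possible width of a Gibbs policy. Accordingly, $N(h)$ is the smallest effective number of cubes of side $h$ over which the first state-action pair can be spread. The function $N\ge1$ is nonincreasing, while $h^dN(h)$ is nondecreasing and at most one.

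For a kernel $f$ on $\mathcal X\times\mathcal S$, write $(f\star v)(x)=\int f(x,s')v(s')\,ds'$.

## 3 Higher-Order Soft Value Estimation

**Pilot model.** Half of the data is used to construct a sampling density $\bar\mu$, a transition density $\bar p$ and a function $\bar Q$, as in Lemma E.2. Put

$$
\bar J=\int V_{\bar Q}\,dP_1,\qquad \pi=\pi_{\bar Q},\qquad (\pi u)(s)=\int u(s,a)\pi(a\mid s)\,da .
$$

The errors of the pilot are described by three unknown functions:

$$
f^1=\mu\,(\mathcal T\bar Q-\bar Q)/\alpha,\qquad f^2=\mu-\bar\mu,\qquad f^3=\mu p-\bar\mu\bar p .
$$

Multiplying the Bellman equation by $\mu/\alpha$ shows that $\bar Q+\alpha u$ solves it if and only if

$$
\bar\mu u=f^1-f^2u+\gamma f^3\star v+\gamma\bar\mu\,(\bar p\star v),\qquad v=\log\pi(e^u).\tag{3.1}
$$

**Tree expansion.** For $\|u\|_\infty\le1/4$, expanding the exponential and the logarithm gives $v=\sum_{l\ge1}\Gamma_l(u,\dots,u)$, where

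$$
\Gamma_l(u_1,\dots,u_l)=\sum_{B_1,\dots,B_t}\frac{(-1)^{t-1}}{t}\prod_{i=1}^t\frac1{|B_i|!}\,\pi\Big(\prod_{j\in B_i}u_j\Big).\tag{3.2}
$$

The sum runs over the $2^{l-1}$ partitions of $\{1,\dots,l\}$ into consecutive blocks. In particular, $\Gamma_1=\pi$.

Let $G$ be the inverse of $u\mapsto u-\gamma\bar p\star\pi u$. Solving (3.1) by substitution produces one term for each finite ordered rooted tree with vertices of the following types. In the table, $u_1,\dots,u_l$ are the outputs of the children and $\chi$ is an input function.

| Type | Children | Output |
|---|---|---|
| 0 | $l\ge2$ | $\gamma G[\bar p\star\Gamma_l(u_1,\dots,u_l)]$ |
| 1 | none | $G[\chi/\bar\mu]$ |
| 2 | one | $-G[\chi u_1/\bar\mu]$ |
| 3 | $l\ge1$ | $\gamma G[(\chi\star\Gamma_l(u_1,\dots,u_l))/\bar\mu]$ |
| root | $l\ge1$ | $\alpha\int\Gamma_l(u_1,\dots,u_l)\,dP_1$ |

The *order* $k$ of a tree $\tau$ is its number of vertices of types 1, 2 and 3. Number these input vertices from $1$ to $k$. The output of the root is a known multilinear form $\Lambda_\tau(\chi_1,\dots,\chi_k)$. The true input at vertex $i$ is $f_i=f^t$, where $t$ is the type of that vertex. Lemma B.1 shows that $J^*=\bar J+\sum_\tau\Lambda_\tau(f_1,\dots,f_k)$.

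**Multiscale estimation.** Fix $K\le\lceil\log_2n\rceil$ and divide the remaining data into $K$ folds of size $m=\lfloor n/(2K)\rfloor$. Let $j_0$ be the smallest integer with $m2^{-j_0(2\beta+d)}\le1$. Call the level $j_0$ *coarse* and all higher levels *fine*. Put $\Delta_{j_0}=\Pi_{j_0}$, and $\Delta_j=\Pi_j-\Pi_{j-1}$ at fine levels.

Let $\mathbb P_i$ denote the average over fold $i$, and let $Y=R+\gamma V_{\bar Q}(S')-\bar Q(X)$. Given the pilot, an unbiased estimator of $f_{i,j}=\Delta_jf_i$ is

$$
\widehat f_{i,j}=\begin{cases}\alpha^{-1}\,\mathbb P_i[\Delta_j(\cdot,X)\,Y],&\text{type 1},\\ \mathbb P_i[\Delta_j(\cdot,X)]-\Delta_j\bar\mu,&\text{type 2},\\ \mathbb P_i[\Delta_j(\cdot,(X,S'))]-\Delta_j(\bar\mu\bar p),&\text{type 3}.\end{cases}\tag{3.3}
$$

A vector of levels $(j_1,\dots,j_k)$ is *retained* if all its entries are coarse, or if

$$
N\big(2^{-\max_ij_i}\big)\prod_{i:\,j_i>j_0}\big(m2^{-j_i(2\beta+d)}\big)\ge1.\tag{3.4}
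$$

This rule compares the noise in a term with the bias caused by omitting it. For each tree, only finitely many vectors are retained.

**Algorithm 1 (Higher-order estimation of the soft optimal value).**

1. Construct $(\bar\mu,\bar p,\bar Q)$ from the first half of the data.
2. For every tree $\tau$ of order $k\le K$ and every retained vector, compute $\Lambda_\tau(\widehat f_{1,j_1},\dots,\widehat f_{k,j_k})$.
3. Add these numbers to $\bar J$, clip the sum to $[0,(1-\gamma)^{-1}]$, and return it as $\widehat J$.

## 4 Theoretical Analysis

**Assumption 4.1.** For known $\beta>0$ and $\Sigma\ge2$, the functions $r$, $p$ and $\mu$ belong to $\mathcal H^\beta(\Sigma)$ jointly in their arguments, and $\mu\ge1/\Sigma$.

**Remark 4.1.** The conditions on $r$ and $p$ follow from the Hölder assumption of Cheng et al. (2026). The condition on $\mu$ is additional. Their assumptions on the accuracy and regularity of a learned score are not needed.

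Define the minimax risk

$$
\mathfrak R_n(\alpha)=\inf_{\widetilde J}\ \sup\ \big(\mathbb E|\widetilde J-J^*|^2\big)^{1/2},
$$

where the supremum is over all models satisfying Assumption 4.1. For $k\ge1$, define $h_k\in(0,1]$ and $\mathcal E_k(n)$ by

$$
\big(nh_k^{2\beta+d}\big)^kN(h_k)=1,\qquad \mathcal E_k(n)=\alpha^{1-k}h_k^{k\beta}.\tag{4.1}
$$

The left side of the first equation is strictly increasing in $h_k$, so the solution is unique. We first state the upper bounds.

**Theorem 4.1.** Under Assumption 4.1, the following bounds hold for the root mean squared error.

1. For every $\alpha\in(0,1]$, the error of $\bar J$ is at most $C\varepsilon_n$.
2. For every $\varsigma>0$ there is a constant $K$ such that, whenever $\alpha\ge n^{-\kappa_c+\varsigma}$, the error of $\widehat J$ is at most $C_\varsigma\max_{k\le K}\mathcal E_k(n)$.
3. If $d_0\ge1$, $K=\lceil\log_2n\rceil$ and $\alpha\ge n^{-\kappa_c}\log^2n$, the error of $\widehat J$ is at most $C\varepsilon_n^{1+d_0/(2\beta+d)}$.

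The next theorem shows that every order is an obstruction for all estimators.

**Theorem 4.2.**

1. For every $k\ge1$ there are $c_k>0$ and $n_k$ such that $\mathfrak R_n(\alpha)\ge c_k\mathcal E_k(n)$ whenever $n\ge n_k$ and $\alpha\ge n^{-\kappa_c}$.
2. If $\alpha\le n^{-\kappa_c}/\log n$, then $\mathfrak R_n(\alpha)\gtrsim\varepsilon_n$.

Both bounds remain valid when $\mu\equiv1$ and $p\equiv1$ are known and the reward has a conditional density in $\mathcal H^\beta(\Sigma)$.

Together these give the main result.

**Theorem 4.3.** For every $\varsigma>0$,

$$
\mathfrak R_n(\alpha)\asymp_\varsigma\begin{cases}\displaystyle\max_{k\ge1}\ \alpha^{1-k}h_k^{k\beta},& n^{-\kappa_c+\varsigma}\le\alpha\le1,\\[2mm] (\log n/n)^{\kappa_c},&0<\alpha\le n^{-\kappa_c}/\log n.\end{cases}
$$

In particular, for $0\le\kappa<\kappa_c$ we have $\mathfrak R_n(n^{-\kappa})\asymp_\kappa n^{-\rho(\kappa)}$, where $\rho=\min_{k\ge1}\rho_k$ and

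$$
\rho_k(\kappa)=k\beta t_k-(k-1)\kappa,\qquad t_k=\max\Big\{\frac{k}{k(2\beta+d)-d_0},\ \frac{k-d_a\kappa/\bar\beta}{k(2\beta+d)-d_0-d_a}\Big\}.
$$

If $d_0\ge1$, then $\rho$ is piecewise linear with infinitely many elbows accumulating at $\kappa_c$, and

$$
\lim_{\kappa\uparrow\kappa_c}\rho(\kappa)=\kappa_c+\frac{\beta d_0}{(2\beta+d)^2}>\kappa_c .
$$

**Corollary 4.1.** For a fixed temperature,

$$
\mathfrak R_n(\alpha)\asymp_\alpha n^{-\frac{\beta}{2\beta+d_s-d_0}}+n^{-\frac{4\beta}{4\beta+d+d_s-d_0}} .
$$

If $d_0=d_s$ and $\beta>d/4$, the variant of $\widehat J$ described in Appendix D satisfies

$$
\sqrt n\,(\widehat J-J^*)\Rightarrow\mathcal N\Big(0,\ \mathbb E\big[\omega(X)^2\{R+\gamma V^*(S')-Q^*(X)\}^2\big]\Big).
$$

Here $\mu\omega$ is the discounted occupancy density of $\pi^*$ started from $P_1$, with total mass $(1-\gamma)^{-1}$.

**Remark 4.2.** At a fixed temperature, $V^*(s_0)$ can be estimated at the rate $n^{-\beta/(2\beta+d_s)}$ exactly when $d_a\le4\beta+2d_s$. In this range the action dimension disappears from the rate. The value under a uniform initial state is root-$n$ estimable exactly when $\beta\ge d/4$. The slow rate at which the transition density is learned affects only the truncation order $K$.

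**Remark 4.3.** For $\beta=d_s=d_a=d_0=1$, the exponents are as follows.

| Range of $\kappa$ | Hardest order | Exponent |
|---|---|---|
| $[0,\,1/5]$ | 1 | $(1-\kappa)/2$ |
| $[1/5,\,7/29]$ | 2 | $(2-4\kappa)/3$ |
| $[7/29,\,17/69]$ | 3 | $(9-23\kappa)/10$ |
| $\kappa\uparrow1/4$ | diverges | tends to $5/16$ |
| $\kappa>1/4$ | plug-in is optimal | $1/4$ |

By Theorems 4.1(3) and 4.2(2), the jump from $5/16$ to $1/4$ takes place between $\alpha=n^{-1/4}\log^2n$ and $\alpha=n^{-1/4}/\log n$.

## 5 Conclusion

For a uniform initial state, entropy regularization makes the optimal value polynomially easier to estimate than $Q^*$ once the temperature exceeds the estimation error of $Q^*$ by a polylogarithmic factor. Slightly below that error, it brings no gain in the rate. As the temperature approaches this threshold from above, the risk is governed by terms of unbounded order in the soft Bellman equation.

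We have not determined the profile of the risk inside the critical window. We also treat the smoothness as known and the discount factor as fixed, and we do not optimize the computational cost of the estimator. Adaptation, sharp horizon dependence and rough sampling densities remain open.

# Appendix

Appendix A outlines the upper bound. Appendices B, C and D prove Theorems 4.1, 4.2 and 4.3, and Appendix E contains auxiliary lemmas.

## A Proof Outline

In Appendices A and B we condition on a pilot satisfying (E.1), and $\|\cdot\|_2$ denotes the conditional root mean square. Put

$$
b_j=2^{-j\beta},\qquad \sigma_j=(2^{jd}/m)^{1/2},\qquad N_j=N(2^{-j}),\qquad \eta=\frac{\varepsilon_n}{\alpha}+\Big(\frac{\log n}{n}\Big)^{\frac\beta{2\beta+d+d_s}}.
$$

For fine levels $\mathbf j=(j_1,\dots,j_q)$, define the bias and noise scales

$$
\mathsf B(\mathbf j)=\alpha^{1-q}\prod_ib_{j_i},\qquad \mathsf S(\mathbf j)=\alpha^{1-q}N_{\max\mathbf j}^{-1/2}\prod_i\sigma_{j_i}.
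$$

Rule (3.4) says exactly that $\mathsf S\le\mathsf B$. Let

$$
U_q=\sum_{j_1,\dots,j_q>j_0}\min\{\mathsf B(\mathbf j),\mathsf S(\mathbf j)\}.
$$

**Lemma A.1 (Error decomposition).** If $\eta\le c$, then

$$
\|\widehat J-J^*\|_2\lesssim\underbrace{\mathcal E_1(m)}_{\text{Part I}}+\underbrace{\eta\,\mathcal E_1(m)+\eta U_1+\sum_{q=2}^KC^qU_q}_{\text{Part II}}+\underbrace{(C\eta)^{K+1}}_{\text{Part III}}.
$$

The three parts bound the contributions of the trees of order one, of orders $2,\dots,K$, and of higher order.

**Lemma A.2.** We have $U_1\lesssim\mathcal E_1(m)\log n$, and $U_q\le C_q\mathcal E_q(m)$ for $q\ge2$. If $d_0\ge1$, then for every $q\ge1$,

$$
U_q\le\alpha\,m^{-\kappa_cd_0/(2\beta+d)}\big(Cq\,m^{-\kappa_c}/\alpha\big)^q.\tag{A.1}
$$

The main step is to show that a term gains the averaging factor $N^{-1/2}$ at its finest noisy level, wherever that level occurs in the tree.

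## B Proof of Theorem 4.1

By Lemmas E.1 and E.2, the functions $\alpha f^1$, $f^2$ and $f^3$ belong to $\mathcal H^\beta(C)$, and $\|f^t\|_\infty\lesssim\eta$ for $t=1,2,3$. Hence $f_i=\sum_{j\ge j_0}f_{i,j}$ uniformly. Since $\alpha\le1$ and $m\gtrsim n/\log n$,

$$
\|f_{i,j}\|_\infty\lesssim\frac{b_j}\alpha\quad(j>j_0),\qquad \|f_{i,j_0}\|_\infty+\frac{\sigma_{j_0}}\alpha+\sum_{j>j_0}\frac{b_j}\alpha\lesssim\eta.\tag{B.1}
$$

Moreover, $b_j\le\sigma_j$ for $j\ge j_0$, and $\sigma_jN_j^{-1/2}$ is nondecreasing in $j$.

Every multistep state transition density of the pilot is bounded by $\Sigma$. The Neumann series therefore gives

$$
Gu=u+g\star\pi u\quad\text{for a kernel with }0\le g\le\Sigma/(1-\gamma).\tag{B.2}
$$

### B.1 Convergence of the Expansion

**Lemma B.1.** There are at most $C^k$ trees of order $k$, and each satisfies

$$
|\Lambda_\tau(\chi_1,\dots,\chi_k)|\le\alpha C^k\prod_i\|\chi_i\|_\infty .
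$$

If $\eta\le c$, then $J^*=\bar J+\sum_\tau\Lambda_\tau(f_1,\dots,f_k)$, and the trees of order above $K$ contribute at most $(C\eta)^{K+1}$ in absolute value.

*Proof.* All leaves have type 1, and every vertex of type 0 has at least two children. A tree of order $k$ therefore has at most $2k$ vertices. The Catalan bound gives the count. The norm bound follows from (B.2), $\bar\mu\ge1/\Sigma$ and $\|\Gamma_l(u_1,\dots,u_l)\|_\infty\le2^{l-1}\prod_i\|u_i\|_\infty$.

Let $u$ be the sum of the outputs, at the true inputs, of all possible subtrees whose top vertex has type 0, 1, 2 or 3. The sum of their norms is at most $\sum_{k\ge1}(C\eta)^k\le1/4$. All the series involved thus converge absolutely, and we may group the subtrees by their top vertex. With $v=\log\pi(e^u)$, this gives

$$
u=G\big[(f^1-f^2u+\gamma f^3\star v)/\bar\mu+\gamma\bar p\star(v-\pi u)\big],
$$

which is (3.1). By uniqueness of the Bellman fixed point, $Q^*=\bar Q+\alpha u$. Hence $J^*-\bar J=\alpha\int v\,dP_1$, and expanding $v$ gives the stated series. Its tail is bounded by a geometric series. ∎

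### B.2 Second-Moment Bounds

For a bounded random function $\phi$, put $[\![\phi]\!]=\sup_z\|\phi(z)\|_2$. If $\phi$ and $\phi'$ are independent, then $[\![\phi\phi']\!]\le[\![\phi]\!]\,[\![\phi']\!]$.

**Lemma B.2.** Let $\xi=\widehat f_{i,j}-f_{i,j}$ and $h=2^{-j}$, and let $D\in\{d,d+d_s\}$ be the dimension of the domain of $\xi$. Let $\Theta$ be a probability measure on this domain that gives mass at most $\theta$ to each sup-norm ball of radius $2h$. If $\phi$ is independent of fold $i$, then

$$
\Big\|\int\xi\phi\,d\Theta\Big\|_2\lesssim\frac{[\![\phi]\!]}{\alpha}\Big(\frac{\theta}{mh^D}\Big)^{1/2}.
$$

*Proof.* Given $\phi$, the integral is a centered average of $m$ independent copies of

$$
W\int\Delta_j(y,Z)\phi(y)\,\Theta(dy),
$$

where $|W|\lesssim1/\alpha$ and $Z$ has density at most $\Sigma^2$. By Minkowski's inequality and (2.1), its second moment is at most

$$
\frac{C[\![\phi]\!]^2}{\alpha^2m}\int h^{-2D}\,\Theta(B(z,2h))^2\,dz .
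$$

Bound one factor $\Theta(B(z,2h))$ by $\theta$. The other integrates to at most $(4h)^D$. ∎

**Lemma B.3.** Fix a tree of order $k$, levels $j_1,\dots,j_k$, and an input vertex $o$. Give $o$ the input $\widehat f_{o,j_o}-f_{o,j_o}$. Give every other input vertex $i$ one of the following:

- the function $f_{i,j_i}$, and put $e_i=\|f_{i,j_i}\|_\infty$;
- if $j_i\le j_o$, the estimate $\widehat f_{i,j_i}$, and put $e_i=\|f_{i,j_i}\|_\infty+\sigma_{j_i}/\alpha$.

Then

$$
\|\Lambda_\tau\|_2\le C^k\,\sigma_{j_o}N_{j_o}^{-1/2}\prod_{i\ne o}e_i .
$$

*Proof.* Different vertices use different folds, so disjoint parts of the tree are independent.

*Step 1: subtrees that do not contain $o$.* For independent $u_1,\dots,u_l$, formula (3.2) and Minkowski's inequality give

$$
[\![\Gamma_l(u_1,\dots,u_l)]\!]\le2^{l-1}\prod_t[\![u_t]\!].
$$

For an input of type 1 or 2, Lemma B.2 with $\Theta=\delta_x$ gives $[\![\chi_i]\!]\lesssim e_i$. For type 3, take $\Theta=\delta_x\otimes\mathrm{Leb}$, so that $\theta\lesssim2^{-j_id_s}$. This gives $[\![\chi_i\star v]\!]\lesssim e_i[\![v]\!]$ whenever $v$ is independent of $\chi_i$. The deterministic operations are bounded in $[\![\cdot]\!]$.

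By induction, the output of such a subtree is bounded in $[\![\cdot]\!]$ by the product of its $e_i$, times a factor $C$ for each vertex.

*Step 2: the path from the root to $o$.* Put $h=2^{-j_o}$ and $\vartheta=h^{-(d_s-d_0)/2}\ge1$, and define

$$
\lambda=P_1+\vartheta\,\mathrm{Leb},\qquad \Omega_0=P_1\otimes\pi,\qquad \Omega_1=\mathrm{Leb}\otimes\pi,\qquad \Omega=\lambda\otimes\pi=\Omega_0+\vartheta\Omega_1 .
$$

Say that a random linear functional has *size* at most $z$ if it has the form $u\mapsto\int u\phi\,d\Omega$ or $v\mapsto\int v\phi\,d\lambda$ with $[\![\phi]\!]\le z$. The functional $v\mapsto\alpha\int v\,dP_1$ has size at most $\alpha$. We compose it with the operations along the path. At each step, the new random objects are independent of the current $\phi$.

(a) Multiplication by $\chi$ multiplies the size by at most $[\![\chi]\!]$.

(b) Consider $\Gamma_l$ as a function of its $t$-th argument. In each term of (3.2), that argument is integrated once against $\pi(\cdot\mid s)$. The new density with respect to $\Omega$ is a sum of $2^{l-1}$ terms. Up to a coefficient of modulus at most one, each term is the product of $\phi(s)$, the other members of the block of $t$ evaluated at $(s,a)$, and the averages over the remaining blocks. The size is multiplied by at most $2^{l-1}\prod_{t'\ne t}[\![u_{t'}]\!]$.

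(c) Composition with $v\mapsto\chi\star v$ gives a functional with Lebesgue density

$$
s'\mapsto\int\chi(x,s')\phi(x)\,\Omega(dx).
$$

If $\chi$ is deterministic, this has root mean square at most $2\vartheta\|\chi\|_\infty[\![\phi]\!]$.

Suppose instead that $\chi$ is an estimate at a level $j\le j_o$. Apply Lemma B.2 to its centered part, separately with $\Theta=\Omega_0\otimes\delta_{s'}$ and $\Theta=\Omega_1\otimes\delta_{s'}$. The ball masses are at most $C2^{-jd_0}$ and $C2^{-jd_s}$. The centered part therefore contributes at most

$$
C[\![\phi]\!]\frac{\sigma_j}{\alpha}\big(2^{j(d_s-d_0)/2}+\vartheta\big)\le2C\vartheta\,[\![\phi]\!]\frac{\sigma_j}\alpha .
$$

This is where $j\le j_o$ is used. Since $\vartheta\,\mathrm{Leb}\le\lambda$, the size is multiplied by at most $Ce_i$ at an input vertex, and by at most $C$ for the kernels $\bar p$ and $g$.

By (B.2), these rules also cover $G$.

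*Step 3: the vertex $o$.* Let $\xi$ be its input. By Steps 1 and 2, $\Lambda_\tau$ equals $\int\xi\phi\,d\Omega$ if $o$ has type 1 or 2, and $\int\xi\phi\,d(\Omega\otimes\mathrm{Leb})$ if it has type 3. Here $\phi$ includes the contribution of the children of $o$. It is independent of $\xi$, and

$$
[\![\phi]\!]\le\alpha C^k\prod_{i\ne o}e_i .
$$

Lemma E.1 gives $\pi\lesssim w^{-d_a}$. A ball of radius $2h$ thus has $\Omega_0$-mass at most $C/N(h)$ and $\Omega_1$-mass at most $C\vartheta^{-2}/N(h)$. Apply Lemma B.2 to $\Omega_0$ and $\Omega_1$ separately. For type 3, the extra factor $h^{d_s}$ in the ball mass cancels the extra factor in $h^D$. In all cases,

$$
\|\Lambda_\tau\|_2\lesssim\alpha^{-1}[\![\phi]\!]\,\sigma_{j_o}N_{j_o}^{-1/2}.\qquad∎
$$

### B.3 Proof of Lemma A.1

Clipping cannot increase the error. Part III follows from Lemma B.1.

*Part I.* The only tree of order one is a root with one leaf. A fine level $j$ is retained exactly when $2^{-j}\ge h_1(m)$, where $h_k(m)$ denotes the solution of (4.1) with $m$ in place of $n$. So the retained levels form an interval $j_0,\dots,j^\dagger$ with $2^{-j^\dagger}\asymp h_1(m)$, and their kernels sum to $\Pi_{j^\dagger}$.

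Lemmas B.2 and B.3 use only the kernel bound, so they apply to this sum. The error is at most

$$
C\big(\sigma_{j^\dagger}N_{j^\dagger}^{-1/2}+b_{j^\dagger}\big)\lesssim\mathcal E_1(m).
$$

By monotonicity, we also have $\sigma_{j_0}N_{j_0}^{-1/2}\lesssim\mathcal E_1(m)$.

*Part II.* Take a tree of order $k\ge2$ and a level vector with $q$ fine entries $\mathbf j$. If the vector is omitted, Lemma B.1 and (B.1) bound its contribution by $C^k\eta^{k-q}\mathsf B(\mathbf j)$.

If it is retained, relabel the inputs so that $j_1\ge\dots\ge j_k$. By multilinearity, its error is

$$
\sum_{o=1}^k\Lambda_\tau\big(f_{1,j_1},\dots,f_{o-1,j_{o-1}},\ \widehat f_{o,j_o}-f_{o,j_o},\ \widehat f_{o+1,j_{o+1}},\dots,\widehat f_{k,j_k}\big).
$$

Lemma B.3 applies to every summand. For $o\le q$, it gives the bound

$$
C^k\eta^{k-q}\alpha^{1-q}N_{j_o}^{-1/2}\prod_{i<o}b_{j_i}\prod_{o\le i\le q}\sigma_{j_i}\ \le\ C^k\eta^{k-q}\,\mathsf S(\mathbf j).
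$$

For $o>1$, the last inequality uses $b_{j_i}\le\sigma_{j_i}$ and

$$
b_{j_1}N_{j_o}^{-1/2}\le\sigma_{j_o}N_{j_o}^{-1/2}\le\sigma_{j_1}N_{j_1}^{-1/2}.
$$

For $o>q$, the bound is

$$
C^k\eta^{k-q-1}\sigma_{j_0}N_{j_0}^{-1/2}\prod_{i\le q}(b_{j_i}/\alpha).
$$

By (B.1), its sum over the fine levels is at most $C^k\eta^{k-1}\mathcal E_1(m)$.

There are at most $C^k$ trees and $2^k$ choices of fine vertices. The total contribution of order $k$ is therefore at most

$$
C^k\Big(\eta^{k-1}\mathcal E_1(m)+\sum_{q=1}^k\eta^{k-q}U_q\Big).
$$

Summing over $2\le k\le K$, with $C\eta\le1/2$, gives Part II. ∎

### B.4 Proof of Lemma A.2

Let $h=h_q(m)$ and write $2^{-j_i}=h2^{-y_i}$. Put $y_+=\sum_iy_i$ and $\bar y=\max_iy_i$. By (4.1),

$$
\mathsf B=\mathcal E_q(m)\,2^{-\beta y_+},\qquad \mathsf S=\mathcal E_q(m)\,2^{dy_+/2}\Big(\frac{N(h)}{N(h2^{-\bar y})}\Big)^{1/2}.
$$

For $q=1$, each of the $O(\log n)$ levels with $y_1\le0$ has $\mathsf S\le\mathcal E_1(m)$. The remaining values of $\mathsf B$ form a geometric series.

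Now let $q\ge2$. If $N(h)=1$, then $h=m^{-1/(2\beta+d)}$. All $y_i$ are then positive, and it suffices to sum $\mathsf B$.

If $N(h)>1$, then $d_0\ge1$ or $h<w$, so $N(h2^{-y})\ge2^yN(h)$ for $y\ge0$. For $y\le0$ we always have $N(h2^{-y})\ge2^{dy}N(h)$. Thus $\min\{\mathsf B,\mathsf S\}\le\mathcal E_q(m)2^{-\Psi(\mathbf y)}$, where

$$
\Psi(\mathbf y)=\max\Big\{\beta y_+,\ \frac{\min\{\bar y,d\bar y\}-dy_+}{2}\Big\}.
$$

This function is continuous and positively homogeneous. It is positive if $y_+>0$, and also if $y_+\le0<\bar y$. If $\bar y\le0$, its second entry equals $-d(y_+-\bar y)/2$. Because $q\ge2$, this is positive unless $\mathbf y=0$. Hence $\Psi(\mathbf y)\ge c_q\|\mathbf y\|_1$, and the sum of $2^{-\Psi}$ over any translate of $\mathbb Z^q$ is at most $C_q$.

For (A.1), use the identity $b_j^{1-2\kappa_c}\sigma_j^{2\kappa_c}=m^{-\kappa_c}$. It gives

$$
\min\{\mathsf B,\mathsf S\}\le\mathsf B^{1-2\kappa_c}\mathsf S^{2\kappa_c}=\alpha\,(m^{-\kappa_c}/\alpha)^qN_{\max\mathbf j}^{-\kappa_c}.
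$$

When $d_0\ge1$, we have $N_{\max\mathbf j}\ge2^{d_0j_0}\prod_i2^{(j_i-j_0)/q}$. The sum over $\mathbf j$ now factorizes, and $\sum_{t\ge1}2^{-\kappa_ct/q}\le Cq$. ∎

### B.5 Completion of the Proof

The event on which (E.1) fails adds $O(1/n)$ to the root mean squared error. This is negligible in all three parts.

Part 1 follows from $|\bar J-J^*|\le\|\bar Q-Q^*\|_\infty$.

In part 2, $\eta\le n^{-c_\varsigma}$. Choose a constant $K$ that makes Part III at most $1/n$. Then $m\asymp_\varsigma n$ and $\eta\log n\le1$. Lemmas A.1, A.2 and E.3 give the claim.

In part 3, $m\asymp n/\log n$. Both $\eta$ and $Km^{-\kappa_c}/\alpha$ tend to zero uniformly in $\alpha$, so Part III is at most $2^{-K}\le1/n$. By (A.1),

$$
\sum_{q=1}^KC^qU_q\lesssim m^{-\kappa_c(1+d_0/(2\beta+d))}\sum_{q\ge1}q\,2^{1-q}\lesssim\varepsilon_n^{1+d_0/(2\beta+d)}.
$$

The same bound holds for $\mathcal E_1(m)=(mN(h_1(m)))^{-\kappa_c}$, since $N(h_1(m))\ge m^{d_0/(2\beta+d)}$. ∎

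## C Proof of Theorem 4.2

### C.1 A Family of Models

Take $\mu\equiv1$ and $p\equiv1$, with $S'$ independent of $(X,R)$. Then

$$
J^*=\int V_r\,d\lambda_\gamma,\qquad \lambda_\gamma=P_1+\frac\gamma{1-\gamma}\,\mathrm{Leb}.\tag{C.1}
$$

Given $X=x$, let the reward have density $y\mapsto1+12(r(x)-\tfrac12)(y-\tfrac12)$ on $[0,1]$. Its mean is $r(x)$. If $r-\frac12$ has a sufficiently small Hölder norm, this density is at least $1/2$ and belongs to $\mathcal H^\beta(2)$.

Fix a small $h$. Choose $\lfloor1/h\rfloor^{d_0}$ disjoint open state cubes $I$ of side $h$, centered on the support of $P_1$, each with $P_1(I)=h^{d_0}$. Choose also $M$ disjoint open action cubes $B$ of side $h$, to be specified below. Cubes are intersected with the domain where necessary. The products $z=I\times B$ are called *cells*, and their number is $\mathsf N=\lfloor1/h\rfloor^{d_0}M$.

Let $\varphi_I$ and $\varphi_B$ be rescaled copies of fixed smooth bumps with values in $[0,1]$. Each is supported in its cube and equals one on the concentric cube of half the side. Put $\varphi_z=\varphi_I\varphi_B$ and

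$$
r_\theta=r_0+\delta\sum_z\theta_z\varphi_z,\qquad \theta_z\in[0,1],\qquad \delta=c_0h^\beta .
$$

These models satisfy Assumption 4.1 when $c_0$ and the Hölder norm of $r_0-\frac12$ are small.

**Lemma C.1.** Let $\nu_0,\nu_1$ be laws on $[0,1]$ whose moments of order below $k$ agree. Under prior $i$, draw the $\theta_z$ independently from $\nu_i$. Put $\zeta=144\,nh^d\delta^2$ and suppose that

$$
4\mathsf N\sum_{l\ge k}\frac{\zeta^l}{l!}\le\frac1{16}.\tag{C.2}
$$

Suppose also that $J^*\le t-\Delta$ under prior 0 and $J^*\ge t+\Delta$ under prior 1, each with probability at least $7/8$. Then $\mathfrak R_n(\alpha)\ge\Delta/2$.

*Proof.* Condition on the design, and consider a cell containing $n_z$ points. Let $L_\theta$ be the joint density of its rewards, and put $M_i=\int L_\theta\,\nu_i(d\theta)$. By Jensen's inequality,

$$
\int(\sqrt{M_1}-\sqrt{M_0})^2\le\int\frac{(M_1-M_0)^2}{M_0}\le\sup_{\theta\in[0,1]}\int\frac{(M_1-M_0)^2}{L_\theta}.
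$$

The reward density is affine in $\theta$, so $L_{\theta'}/L_\theta=\prod_{i=1}^{n_z}(1+(\theta'-\theta)W_i)$. Under $L_\theta$, the $W_i$ are independent, centered and bounded by $12\delta$. Products over distinct subsets are orthogonal, and those of degree below $k$ cancel in $M_1-M_0$. The last integral is therefore at most

$$
4\sum_{l\ge k}\binom{n_z}{l}(12\delta)^{2l}.
$$

Given the design, the cells are independent, and squared Hellinger distance is subadditive over products. Since $\mathbb E\binom{n_z}{l}\le(nh^d)^l/l!$, the squared Hellinger distance between the two data laws is at most the left side of (C.2). Their total variation distance is then at most $1/4$.

For any estimator $\widetilde J$, the two error probabilities of the test $\mathbf 1\{\widetilde J>t\}$ sum to at least $3/4$. Under one of the priors, $|\widetilde J-J^*|\ge\Delta$ thus has probability at least $1/4$. ∎

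### C.2 Proof of Part 1

Fix $k$ and take $h=h_k$. Center the action cubes at the points of $h\mathbb Z^{d_a}\cap[0,w/2]^{d_a}$. Then $M\asymp\max\{1,w/h\}^{d_a}$ and $\mathsf N\asymp N(h)$. By (4.1), $\zeta=144c_0^2N(h)^{-1/k}$, so (C.2) holds for small $c_0$.

**The base reward.** We construct $r_0$, depending only on the action, and a number $\mathsf p$ such that

$$
c\,\mathsf p\le\pi_{r_0}(\varphi_B=1)\le\pi_{r_0}(B)\le C\mathsf p\quad\text{for every }B,\qquad M\mathsf p\asymp_k1.\tag{C.3}
$$

We also arrange that $\mathsf p$ is below any prescribed positive constant depending on $k$.

Let $c'$ be a small constant, and let $L$ be a large constant depending on $k$. Put $\alpha_0=\min\{1/2,\,c'/(4L)\}$. If $\alpha>\alpha_0$, take $r_0=\frac12$ and $\mathsf p=h^{d_a}$. These have the required properties for large $n$.

If $\alpha\le\alpha_0$, let $t=t(a)$ be the mean of the coordinates of $a$, and take

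$$
r_0=\tfrac12-c'\{t(1-t)\}^{\bar\beta}+\alpha Lt .
$$

The Hölder norm of $r_0-\frac12$ is $O(c')$. The Gibbs density is $\varrho/Z$, where

$$
\varrho(a)=\exp\big[-c'\{t(1-t)/w\}^{\bar\beta}+Lt\big],\qquad Z=\int\varrho .
$$

On $\{t\le1/2\}$, which contains every action cube, $\varrho\le\exp[-(c'/4)(t/w)^{\bar\beta}]$. On $[0,w]^{d_a}$, $\varrho\ge e^{-c'}$. Hence the integrals of $\varrho$ over $B$ and over $\{\varphi_B=1\}$ are both of order $(h\wedge w)^{d_a}$, with constants independent of $L$.

The identity $\varrho(\mathbf 1-a)=e^{L(1-2t)}\varrho(a)$ and a direct lower bound on $[1-w,1]^{d_a}$ give

$$
c\,e^{L/2}w^{d_a}\le Z\le C\,e^{L}w^{d_a}.
$$

So (C.3) holds with $\mathsf p=(h\wedge w)^{d_a}/Z\le Ce^{-L/2}$.

**Derivatives.** Since $\delta\le n^{-\kappa_c}\le\alpha$, every $\pi_{r_\theta}$ is within a factor $e$ of $\pi_{r_0}$. The derivative $\partial_{\theta_z}^kV_{r_\theta}(s)$ is $\alpha^{1-k}\delta^k$ times the $k$-th cumulant of $\varphi_z(s,\cdot)$ under $\pi_{r_\theta}(\cdot\mid s)$.

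This cumulant vanishes for $s\notin I$. For $s\in I$, it differs from the $k$-th moment by a combination of products of at least two moments, hence by at most $C_k\mathsf p^2$. The $k$-th moment is nonnegative, and it is at least $c\,\mathsf p$ when $\varphi_I(s)=1$. Integrating in (C.1), with $\mathsf p$ small enough, gives for all $\theta$

$$
\partial_{\theta_z}^kJ^*\ge c\,\alpha^{1-k}\delta^k\,\mathsf p\,h^{d_0},\qquad |\partial_{\theta_z}J^*|\le C\delta\,\mathsf p\,h^{d_0}.\tag{C.4}
$$

**Priors.** Let $W$ be binomial with parameters $k$ and $1/2$. Let $\nu_1$ and $\nu_0$ be the laws of $W/k$ given that $k-W$ is even and odd, respectively. For smooth $F$, the mean value formula for finite differences gives

$$
\int F\,d(\nu_1-\nu_0)=2^{1-k}\sum_{i=0}^k(-1)^{k-i}\binom kiF(i/k)=2^{1-k}k^{-k}F^{(k)}(t')
$$

for some $t'\in[0,1]$. In particular, the moments of order below $k$ agree.

Replace $\nu_0$ by $\nu_1$ one cell at a time. By (C.4) and $\mathsf N\mathsf ph^{d_0}\asymp_k1$, the two prior means of $J^*$ differ by at least $c_k\mathcal E_k(n)$.

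For $k=1$ the priors are point masses, so Lemma C.1 gives $\mathfrak R_n(\alpha)\gtrsim\mathcal E_1(n)$.

For $k\ge2$, the Efron–Stein inequality and (C.4) bound each prior variance by

$$
C\mathsf N(\delta\,\mathsf p\,h^{d_0})^2\le\frac{C_kh_k^{2\beta}}{N(h_k)}\le\frac{C_k}{nh_k^dN(h_k)}\le C_k\,\mathcal E_1(n)^2,
$$

where the last two steps use Lemma E.3. If $\mathcal E_k(n)$ exceeds a sufficiently large multiple of $\mathcal E_1(n)$, Chebyshev's inequality and Lemma C.1 prove the claim. Otherwise the claim follows from the case $k=1$. ∎

### C.3 Proof of Part 2

Take $r_0=\frac12$ and $h=(\log n/n)^{1/(2\beta+d)}$, so that $\delta=c_0\varepsilon_n$. Use $M=\lfloor1/h\rfloor^{d_a}$ action cubes contained in $\mathcal A$. Choose $k\asymp\log n$ with $(4e)^k\le\sqrt M$.

Let $\ell_0,\dots,\ell_{k-1}$ be the Lagrange polynomials for the nodes $i/(2k)$, $0\le i<k$. The signed measure

$$
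\delta_1-\sum_{i=0}^{k-1}\ell_i(1)\,\delta_{i/(2k)}
$$

annihilates all polynomials of degree below $k$. Its positive and negative parts have the same mass, which is at most

$$
\sum_i|\ell_i(1)|\le\sum_i\frac{(2k)^{k-1}}{i!\,(k-1-i)!}=\frac{(4k)^{k-1}}{(k-1)!}\le(4e)^k .
$$

Normalize these parts to obtain $\nu_1$ and $\nu_0$. Then $\nu_1\{1\}\ge M^{-1/2}$, and $\nu_0$ is supported on $[0,1/2]$.

Here $\zeta=144c_0^2\log n$ and $\mathsf N\le n$. For small $c_0$, we have $\sum_{l\ge k}\zeta^l/l!\le(e\zeta/k)^k\le n^{-2}$. So (C.2) holds.

Put $\Phi=\sum_I\varphi_I$. Under prior 0, always $V_{r_\theta}\le\frac12+\frac\delta2\Phi$. Under prior 1, with probability at least $1-h^{-d_0}e^{-\sqrt M}$, every state cube belongs to a cell with $\theta_z=1$. On that event,

$$
V_{r_\theta}\ge\tfrac12+\delta\Phi+\alpha d_a\log(h/2).
$$

Since $\int\Phi\,d\lambda_\gamma\ge c$, the values of $J^*$ under the two priors are separated by at least $c\delta-C\alpha\log n$. This is of order $\varepsilon_n$, because $\alpha\log n\le n^{-\kappa_c}=o(\varepsilon_n)$. Lemma C.1 completes the proof. ∎

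## D Proof of Theorem 4.3

The low-temperature statement combines Theorems 4.1(1) and 4.2(2).

Let $\alpha\ge n^{-\kappa_c+\varsigma}$. For $k\ge1/(2\varsigma)$, Lemma E.3 gives $\mathcal E_k(n)\le n^{-k\varsigma}\le\mathcal E_1(n)$. Only boundedly many orders therefore enter the maximum, and Theorems 4.1(2) and 4.2(1) match.

For $\alpha=n^{-\kappa}$ and $h_k=n^{-t}$, equation (4.1) reads

$$
k\{1-(2\beta+d)t\}+d_0t+d_a\max\{t-\kappa/\bar\beta,\,0\}=0 .
$$

The left side is the maximum of two decreasing affine functions of $t$. Its zero is the larger of their zeros, which is $t_k$. This proves the formula for $\rho$. It also gives

$$
\rho_k(\kappa)=\kappa+k(\kappa_c-\kappa)+\kappa_c\big[d_0t_k+d_a\max\{t_k-\kappa/\bar\beta,\,0\}\big].\tag{D.1}
$$

Let $d_0\ge1$ and put $\rho_c=\kappa_c+\kappa_cd_0/(2\beta+d)$. By (D.1), for all $\kappa\le\kappa_c$,

$$
\rho_k(\kappa)\ge\kappa_c+\frac{\kappa_cd_0}{2\beta+d-d_0/k}>\rho_c.\tag{D.2}
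$$

As $k\to\infty$, we have $t_k\to1/(2\beta+d)\le\kappa_c/\bar\beta$, so $\rho_k(\kappa_c)\to\rho_c$. Since each $\rho_k$ is continuous, $\rho(\kappa)\to\rho_c$ as $\kappa\uparrow\kappa_c$. By (D.2), the minimizing order tends to infinity.

On compact subintervals of $[0,\kappa_c)$, the function $\rho$ is a minimum of finitely many piecewise linear functions. Every slope of $\rho_k$ is at most $-(k-1)$, so the slopes of $\rho$ are unbounded near $\kappa_c$. Hence infinitely many elbows accumulate there. ∎

**Proof of Corollary 4.1.** For fixed $\alpha$, we have $N(h)\asymp_\alpha h^{-d_0-d_a}$. The exponent of $\mathcal E_k(n)$ is then

$$
\frac{\beta k^2}{k(2\beta+d)-d_0-d_a},
$$

which increases for $k\ge2$. The cases $k=1$ and $k=2$ give the stated rate.

For the limit law, compute the pilot from $\lceil n/\log n\rceil$ observations. Estimate the tree of order one from all the remaining observations, and omit the final clipping. The proof of Lemma A.1 uses no independence between different trees, and $\eta$ remains polynomially small. Since $\beta>d/4$, Parts II and III are $o(n^{-1/2})$ for a large constant $K$.

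The tree of order one equals $\int\bar\omega F$, where $F=\alpha f^1$ and $\bar\omega$ is the version of $\omega$ computed from $(\bar\mu,\bar p,\pi)$. Its estimate is the sample mean of $(\Pi_{j^\dagger}\bar\omega)(X)\,Y$.

On the pilot event, $\bar\omega\to\omega$ uniformly. Since $\omega$ is continuous, also $\Pi_{j^\dagger}\bar\omega\to\omega$ uniformly. The conditional bias has absolute value

$$
\Big|\int(\bar\omega-\Pi_{j^\dagger}\bar\omega)(F-\Pi_{j^\dagger}F)\Big|=o(b_{j^\dagger})=o(n^{-1/2}).
$$

The summands converge uniformly to $\omega(X)\{R+\gamma V^*(S')-Q^*(X)\}$, which is bounded and centered. Replacing them by this limit changes the centered sample mean by $o_P(n^{-1/2})$. The central limit theorem now applies. ∎

## E Auxiliary Results

The first assertion below is the regularity observation of Cheng et al. (2026).

**Lemma E.1.** For bounded $Q$, we have $\mathcal TQ\in\mathcal H^\beta(\Sigma(1+\gamma\|Q\|_\infty))$. In particular, $Q^*\in\mathcal H^\beta(\Sigma/(1-\gamma))$. Every $Q$ in the latter class satisfies $\pi_Q\lesssim w^{-d_a}$.

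*Proof.* Differentiate under the integral defining $\mathcal TQ$, and use $\|V_Q\|_\infty\le\|Q\|_\infty$.

For the last assertion, take a cube of side $w$ in $\mathcal A$ that contains $a$. On this cube,

$$
Q(s,\cdot)\ge Q(s,a)-Cw^{\bar\beta}=Q(s,a)-C\alpha .
$$

Hence $\int e^{Q(s,a')/\alpha}da'\ge e^{-C}w^{d_a}e^{Q(s,a)/\alpha}$. ∎

**Lemma E.2.** From half of the data one can construct densities $\bar\mu,\bar p$ satisfying Assumption 4.1 and a function $\bar Q\in\mathcal H^\beta(\Sigma/(1-\gamma))$ such that, with probability at least $1-n^{-2}$,

$$
\|\bar Q-Q^*\|_\infty\lesssim\varepsilon_n,\qquad \|\bar\mu-\mu\|_\infty+\|\bar\mu\bar p-\mu p\|_\infty\lesssim\Big(\frac{\log n}n\Big)^{\frac\beta{2\beta+d+d_s}}.\tag{E.1}
$$

*Proof.* Let $Z\in[0,1]^D$ have a bounded density and let $W$ be bounded. Suppose that the product $f$ of this density and $\mathbb E[W\mid Z=\cdot\,]$ lies in $\mathcal H^\beta(C)$. Given $n'\in[\sqrt n,n]$ observations, average $\Pi_j(\cdot,Z)W$ with $2^{-j}\asymp(\log n/n')^{1/(2\beta+D)}$. Bernstein's inequality for the $O(2^{jD})$ coefficients and (2.1) show that, with probability at least $1-n^{-3}$, the sup-norm error is at most $C(\log n/n')^{\beta/(2\beta+D)}$.

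Apply this to $\mu p$, using $\lfloor n/4\rfloor$ observations. Take a finite $n^{-1}$-net of the pairs $(\mu,p)$ allowed by Assumption 4.1, and choose the pair whose product is closest to the estimate. This gives the bound for $\bar\mu\bar p$. Integrating over $s'$ gives the bound for $\bar\mu$.

For $\bar Q$ we use fitted value iteration (Munos and Szepesvári, 2008). Let $T=\lceil\log n/(1-\gamma)\rceil$ and take disjoint blocks of sizes $\lfloor n/(8t^2)\rfloor$ for $1\le t\le T$. Their total size is below $n/4$.

Start from $Q_T=0$. On block $t$, estimate $\mu\,\mathcal TQ_t$ with $W=R+\gamma V_{Q_t}(S')$, and estimate $\mu$ with $W=1$. Truncate the second estimate below at $1/\Sigma$. Let $Q_{t-1}$ be the ratio of the two, clipped to $[0,(1-\gamma)^{-1}]$. By Lemma E.1 and the first paragraph, $\|Q_{t-1}-\mathcal TQ_t\|_\infty\lesssim t\varepsilon_n$. Contraction gives

$$
\|Q_0-Q^*\|_\infty\lesssim\gamma^T+\varepsilon_n\sum_{t\ge1}t\gamma^{t-1}\lesssim\varepsilon_n .
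$$

Let $\bar Q$ be a nearest point to $Q_0$ in a finite $n^{-1}$-net of $\mathcal H^\beta(\Sigma/(1-\gamma))$. A union bound over the $2T+1$ estimates completes the proof. ∎

**Lemma E.3.** We have $h_1\le h_2\le\dots\le n^{-1/(2\beta+d)}$, and

$$
\mathcal E_k(n)=\alpha\Big(\frac{n^{-\kappa_c}}\alpha\Big)^kN(h_k)^{-\kappa_c},\qquad \mathcal E_1(n)=\{nh_1^dN(h_1)\}^{-1/2}\ge n^{-1/2}.
$$

For $m\le n$, we have $\mathcal E_k(m)\le(n/m)^{k/2}\mathcal E_k(n)$.

*Proof.* Equation (4.1) gives $nh_k^{2\beta+d}=N(h_k)^{-1/k}\le1$. This yields the bound on $h_k$, the ordering and the first identity. Equation (4.1) also gives

$$
\mathcal E_k(n)^2=\frac{\alpha^{2-2k}}{n^k\,h_k^{dk}N(h_k)} .
$$

The remaining claims follow because $h^{dk}N(h)$ is nondecreasing and at most one, and $h_k(m)\ge h_k(n)$. ∎

## References

Bickel PJ, Ritov Y (1988) Estimating integrated squared density derivatives: sharp best order of convergence estimates. Sankhyā A 50.

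Birgé L, Massart P (1995) Estimation of integral functionals of a density. Ann Statist 23.

Cai TT, Low MG (2011) Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. Ann Statist 39.

Chen Q, Austern M, Syrgkanis V (2023) Inference on optimal dynamic policies via softmax approximation. Preprint.

Chen X, Jiao Y, Kang L, Yang JZ, Zhong C (2026) Offline deep Q* estimation with diffusion models. arXiv:2608.14401.

Chen X, Qi Z (2022) On well-posedness and minimax optimal rates of nonparametric Q-function estimation in off-policy evaluation. arXiv:2201.06169.

Cheng H, Jiao Y, Kang L, Yang JZ, Zhong C (2026) Conditional flow models for offline maximum entropy reinforcement learning. arXiv:2610.32125.

Geist M, Scherrer B, Pietquin O (2019) A theory of regularized Markov decision processes. ICML.

Haarnoja T, Zhou A, Abbeel P, Levine S (2018) Soft actor-critic: off-policy maximum entropy deep reinforcement learning with a stochastic actor. ICML.

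Hao Y, Jiang G, Qiu S (2026) Fast rates for offline Q-learning with KL regularization. arXiv:2610.18839.

Holzmüller D, Bach F (2023) Convergence rates for non-log-concave sampling and log-partition estimation. Preprint.

Kallus N, Uehara M (2022) Efficiently breaking the curse of horizon in off-policy evaluation with double reinforcement learning. Oper Res 70.

Kerkyacharian G, Picard D (1996) Estimating nonquadratic functionals of a density using Haar wavelets. Ann Statist 24.

Koltchinskii V, Li M (2023) Functional estimation in high-dimensional and infinite-dimensional models. Preprint.

Lepski O, Nemirovski A, Spokoiny V (1999) On estimation of the $L_r$ norm of a regression function. Probab Theory Related Fields 113.

Liu A (2026) Sharp sample complexity of KL-regularized reinforcement learning. arXiv:2611.13480.

Lu N, Lee E, Ao R, Simchi-Levi D, Lu J (2026) Optimal value inference for reinforcement learning. arXiv:2609.09981.

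Munos R, Szepesvári C (2008) Finite-time bounds for fitted value iteration. J Mach Learn Res 9.

Robins J, Li L, Tchetgen Tchetgen E, van der Vaart A (2008) Higher order influence functions and minimax estimation of nonlinear functionals. IMS Collections 2.

Shi C, Wan R, Chernozhukov V, Song R (2021) Deeply-debiased off-policy interval estimation. ICML.

Stone CJ (1982) Optimal global rates of convergence for nonparametric regression. Ann Statist 10.

Sutton RS, Barto AG (2018) Reinforcement Learning: An Introduction, 2nd edn. MIT Press.

Uehara M, Kallus N, Lee JD, Sun W (2023) Offline minimax soft-Q-learning under realizability and partial coverage. arXiv:2302.02392.

van der Laan L, Kallus N (2025) Soft fitted Q-iteration without Bellman completeness: occupancy reweighting and temperature annealing. arXiv:2512.23927.

Ziebart BD, Maas A, Bagnell JA, Dey AK (2008) Maximum entropy inverse reinforcement learning. AAAI.
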